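# Near-Optimal Single-Neuron Triggering of Safety Filters with Noisy Sensors and Log-Concave Approach Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event-triggered safety filter with nonzero computation time must call its optimizer before the safety margin runs out. With a noisy sensor, late calls must be traded against needless ones. This paper shows that one integrate-and-fire neuron with an explicit nonlinear leak nearly attains the best trade-off among all causal triggers, including those with unlimited memory. The sensor is assumed to be scalar with independent exponential-family noise, and the worst-case approach to the deadline is assumed to be increasing and log-concave. At equal margin and equal risk bound, and when needless calls are rare, the neuron's mean idle time is optimal up to a polylogarithmic factor and a shape factor of the approach. The neuron yields a control barrier function (CBF) filter with finite-horizon probabilistic safety. For plants of any order with a positive log-concave impulse response and a one-sided matched disturbance, its mean time to a first needless call is near-optimal among all controllers with the same violation risk. Under Gaussian noise, log-concavity is also necessary for a monotone neuron to attain the optimal error exponents at all amplitudes of the approach.

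## I. Introduction

Safety filters for spacecraft proximity operations and similar tasks run on limited processors and rely on noisy measurements. CBF filters enforce state constraints by solving an optimization problem online [1]. Sampling and delay can be absorbed by tightening the constraint [2], and event-triggered control reduces the number of solves [3], [4].

Ogri, Owolabi, Fina, Petersen, and Kamalapurkar [5] schedule these solves with leaky integrate-and-fire (LIF) neurons. They relate the firing threshold to a bound on the growth of the CBF residual, so that each solve starts early enough to cover the computation time. Their analysis uses exact measurements and gives sufficient conditions. With exact measurements, a static threshold meets the same deadline. With noise, evidence must be accumulated, and the question becomes how much is lost by accumulating it in a single membrane potential.

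The closest results come from sequential change detection. For a constant post-change law, the one-state CuSum recursion [6] is exactly optimal for worst-case mean delay [7], and detectors of such changes have been related to spiking neurons [8], [9]. A physical approach to a boundary is not constant. For time-varying changes, asymptotically optimal mean delay is achieved by window-limited CuSum tests, which store past samples because the likelihood statistic is not recursive [10], [11]. When detection has a deadline, the standard tool is the finite moving average test [12]–[14], which also stores a window.

This paper replaces the likelihood statistic by a one-state upper bound on it. The bound holds on every sample path, so it preserves arbitrarily small probabilities of a late call. For increasing log-concave profiles, it is also tight enough to preserve the exponent of the needless-call rate.

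The main contribution is the construction of this neuron and the proof of its near-optimality (Theorem 1). The neuron is then placed in the CBF architecture of [5] (Theorem 2), and compared with all controllers for a class of plants of arbitrary relative degree (Theorem 3). Two Gaussian converses show the need for log-concavity and, on ramps, for a nonlinear leak (Theorem 4 and Proposition 2).

Three ingredients are borrowed. The bound on arbitrary triggers is a standard block argument (cf. [15], [14]). The Lyapunov function adapts the scale-invariant exponential mixtures used for linear autoregressions in [16]. The comparison of disturbances uses a sign-change argument from total positivity [17].

## II. Problem Formulation

Following [5], consider
$$\dot x=Ax+Bu+d(t),\qquad u\in\mathcal U,\quad \|d(t)\|\le\bar d,\tag{1}$$
where $\mathcal U$ is compact. The safe set $\mathcal S=\{x:h(x)\ge0\}$ is compact, and $h$ is continuously differentiable. For an extended class-$\mathcal K$ function $\alpha$, the residual is
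$$r(x,u)=-\nabla h(x)(Ax+Bu)-\alpha(h(x))+\bar d\|\nabla h(x)\|.$$

**Assumption 1.** For every fixed $v\in\mathcal U$, the map $r(\cdot,v)$ is $L_r$-Lipschitz on $\mathcal S$, and $\frac{d}{dt}r(x(t),v)\le a$ almost everywhere along trajectories in $\mathcal S$, where $a>0$. Moreover, $\delta_{\rm feas}:=\min_{x\in\mathcal S}\max_{v\in\mathcal U}\{-r(x,v)\}>0$.

A requested input is applied $T$ seconds after the request. At the instants $k\tau$, the trigger receives a noisy reading $Y_k$ of a scalar signal $\rho_k$. Values $\rho_k\le0$ mean that no request is needed.

Let $P_0$ be a nondegenerate law on $\mathbb R$ with mean zero, such that $\Psi(q)=\ln\int e^{qy}P_0(dy)$ is finite for all $q$. Let $P_q(dy)=e^{qy-\Psi(q)}P_0(dy)$, with quantile function $\mathsf Y(q,\cdot)$. This family has monotone likelihood ratios, so $\mathsf Y$ is nondecreasing in $q$.

**Assumption 2.** The reading is $Y_k=\mathsf Y(\vartheta(\rho_k),\zeta_k)$. Here $\zeta_k$ is uniform on $(0,1)$ and independent of the past $\mathcal F_{k-1}$, which includes the earlier $\zeta_i$ and the trajectory up to time $k\tau$. The link $\vartheta$ is continuous and strictly increasing, $\vartheta(0)=0$, and $t\mapsto\ln\vartheta(e^t)$ is concave.

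The *Gaussian sensor* $Y_k\sim\mathcal N(\rho_k,\sigma^2)$ has $\Psi(q)=\sigma^2q^2/2$ and $\vartheta(\rho)=\rho/\sigma^2$. After centering, Poisson counts with log-rate affine in $\rho$ and one-bit comparators with logistic noise are also covered.

**Definition 1.** A sequence $s=(s_1,\dots,s_D)$ is an *approach profile* if, whenever a request is due at sample $m$,
$$\rho_{m-D+j}\ge s_j,\qquad j=1,\dots,D.\tag{2}$$

**Assumption 3.** The profile satisfies $0<s_1<\dots<s_D$ and is log-concave, that is, $s_j^2\ge s_{j-1}s_{j+1}$ for $1<j<D$.

Section V shows that Assumption 1 gives the ramp $s_j=a\tau j$, and that a class of higher-order plants gives the sampled step response.

A *trigger* is any stopping time $N\ge1$ of the readings, possibly with independent randomization. Under $\mathbb P^{(\infty)}$, the signal is identically zero. Under $\mathbb P^{(k)}$, it is zero through sample $k$ and then follows $s$.

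**Definition 2.** The *mean idle time* and the *risk* of a trigger are
$$L(N)=\mathbb E^{(\infty)}N,\qquad p(N)=\sup_{k\ge0}\mathbb P^{(k)}(N>k+D\mid N>k).$$
Conditioning events of probability zero are omitted.

The objective is to make $L$ as large as possible under a prescribed bound on $p$, using one scalar state.

## III. Limits of Causal Triggering

Fix a design parameter $\theta\in(0,1]$. Set $q_0=0$ and $q_j=\theta\vartheta(s_j)$. Define $I(q)=q\Psi'(q)-\Psi(q)$ and
$$\Lambda(y)=\sum_{j=1}^D\bigl(q_jy_j-\Psi(q_j)\bigr),\qquad \beta=\sum_{j=1}^D I(q_j).$$
With $Y=(Y_1,\dots,Y_D)$, let
$$p_\theta=\mathbb P^{(0)}(\Lambda(Y)<\beta),\qquad \omega_\theta=\mathbb P^{(\infty)}(\Lambda(Y)\ge\beta).$$
These are the error probabilities of a likelihood-ratio test that is told when the approach would begin. For the Gaussian sensor, write $R=\|s\|/\sigma$ and $z=\theta R$, and let $Q$ be the standard normal tail. Then
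$$\beta=z^2/2,\qquad p_\theta=Q(R-z),\qquad \omega_\theta=Q(z).\tag{3}$$

**Proposition 1.** Under Assumption 2, every trigger with $p(N)\le p_\theta$ satisfies $L(N)\le D/\omega_\theta$.

*Proof.* Given $N>k$, the event $\{N\le k+D\}$ is a randomized test on the next $D$ readings, with power at least $1-p_\theta$. By the Neyman–Pearson lemma, its size is at least $\omega_\theta$. Hence $\mathbb P^{(\infty)}(N>iD)\le(1-\omega_\theta)^i$. Summing over $i$ gives the claim. ∎

The same proof applies with any other level in place of $\beta$.

## IV. Single-Neuron Event-Triggered Architecture

Assumptions 2 and 3 hold throughout this section.

### A. Leak Design

The sequence $(q_j)_{j\ge1}$ is increasing and log-concave. Therefore, the ratios $\gamma_j=q_{j-1}/q_j$ satisfy
$$0=\gamma_1\le\gamma_2\le\dots\le\gamma_D<1.$$
Let $\phi$ be the piecewise linear function on $[0,q_D]$ with knots $\phi(0)=0$ and $\phi(q_j)=q_{j-1}$. Write $\phi^i$ for its $i$-th iterate, and define
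$$V(q)=\sum_{i=0}^{D-1}I(\phi^i(q)),\qquad G(q)=q\int_0^q\frac{V(v)}{v^2}\,dv.$$
The leak map and the firing threshold are
$$F(\xi)=\max_{1\le j\le D}(\gamma_j\xi+b_j),\qquad b_j=\frac{G(q_j)-G(q_{j-1})-\Psi(q_j)}{q_j},\qquad \Delta=G'(q_D).\tag{4}$$
The analysis also uses $\xi_+=\max\{\xi,0\}$ and
$$w(q,\xi)=q\xi-G(q),\qquad \epsilon=q_D\Psi'(q_D),\qquad J=\sum_{j=1}^Dq_j\Psi'(q_j).$$

**Lemma 1.** The following statements hold.

(a) $G$ is increasing and convex, $G\ge\Psi\ge0$, and $w(q_D,\Delta)=\beta$.

(b) For all $j$, all $\xi\in\mathbb R$, and all $q\in[0,q_D]$,
$$w(q,\gamma_j\xi+b_j)+\Psi(q)\le w(\gamma_jq,\xi),\tag{5}$$
with equality at $q=q_j$. Moreover, $b_j\le b_1=0$, so $0\le F(\xi)\le\xi_+$.

(c) If $\xi\le\Delta$, then $q_D(\xi-F(\xi))\le\epsilon$.

(d) $\beta\le q_D\Delta\le J$.

*Proof.* See Appendix A. ∎

The equality in (5) will control late requests. The inequality, which holds for every $q$ because of log-concavity, will control needless ones.

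### B. Dynamic Event-Triggering Mechanism

The neuron starts from $\xi_0=0$, leaks, adds the reading, and fires at the threshold:
$$\xi_k=F(\xi_{k-1})+Y_k,\qquad N_\theta=\inf\{k\ge1:\xi_k\ge\Delta\}.\tag{6}$$
The convex piecewise linear map $F$ is computed offline, and no reading is stored.

**Lemma 2.** For any value of $\xi_k$, any readings, and $1\le j\le D$, the recursion (6) satisfies
$$w(q_j,\xi_{k+j})\ge\sum_{i=1}^j\bigl(q_iY_{k+i}-\Psi(q_i)\bigr).\tag{7}$$
Consequently, for each $m\ge D$ there is an event $\mathcal B_m$ of probability $p_\theta$, determined by $\zeta_{m-D+1},\dots,\zeta_m$, outside which (2) implies $\xi_m\ge\Delta$.

*Proof.* Since $F(\xi)\ge\gamma_j\xi+b_j$, the equality in (5) gives
$$w(q_j,\xi_{k+j})\ge w(q_{j-1},\xi_{k+j-1})+q_jY_{k+j}-\Psi(q_j).$$
As $w(0,\cdot)=0$, induction proves (7).

Let $\tilde Y_j=\mathsf Y(\vartheta(s_j),\zeta_{m-D+j})$ and $\mathcal B_m=\{\Lambda(\tilde Y)<\beta\}$. Under (2), $Y_{m-D+j}\ge\tilde Y_j$ for all $j$. Outside $\mathcal B_m$, it follows that $w(q_D,\xi_m)\ge\beta=w(q_D,\Delta)$. ∎

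**Remark 1.** If $\xi<\Delta$, convexity of $G$ gives $w(q_j,\xi)<w(q_j,\Delta)\le\beta$. Thus, for $\theta=1$, the neuron fires no later than the window-limited CuSum test of [10] with windows of at most $D$ samples and threshold $\beta$, on every sample path.

### C. Needless Firing

Define
$$W(\xi)=\int_0^{q_D}\bigl(e^{q\xi}-1-q\xi\bigr)e^{-G(q)}\,\frac{dq}{q},\qquad \lambda=5\epsilon Je^{-\beta}.$$
The function $W$ is nonnegative, vanishes at zero, and increases on $[0,\infty)$.

**Lemma 3.** If $\xi<\Delta$ and $Y\sim P_{q'}$ with $q'\le0$, then
$$\mathbb E\,W\bigl((F(\xi)+Y)_+\bigr)\le W(\xi_+)+e\epsilon.\tag{8}$$
If $\beta\ge3$, then $e\epsilon\le\lambda W(\Delta)$.

*Proof.* Write $f=F(\xi)$. By stochastic ordering, it suffices to consider $Y\sim P_0$. Since $W\ge0$, the left side of (8) is at most
$$\mathbb EW(f+Y)=\int_0^{q_D}\bigl(e^{qf+\Psi(q)}-1-qf\bigr)e^{-G(q)}\frac{dq}q.$$

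Suppose first that $q_Df\le1$. Because $G\ge\Psi$ and $\Psi(q)/q$ is nondecreasing,
$$\mathbb EW(f+Y)-W(f)\le e\int_0^{q_D}\bigl(1-e^{-\Psi(q)}\bigr)\frac{dq}q\le e\Psi(q_D)\le e\epsilon.$$
Also $W(f)\le W(\xi_+)$, so (8) holds.

Now suppose that $q_Df>1$. Let $f=\gamma\xi+b$ be a maximizing piece in (4). Then $\xi>0$ and $\gamma\xi\ge f>0$. Lemma 1(c) gives
$$1/\gamma\le 1+(\xi-f)/f\le1+\epsilon.$$
By (5),
$$\mathbb EW(f+Y)-W(\xi)\le\int_0^{q_D}\bigl(e^{w(\gamma q,\xi)}-e^{w(q,\xi)}\bigr)\frac{dq}q+(\xi-f)\int_0^{q_D}e^{-G(q)}dq.$$
The measure $dq/q$ is invariant under scaling, and $w(0,\xi)=0$. Hence the first integral equals
$$\ln\frac1\gamma-\int_{\gamma q_D}^{q_D}e^{w(q,\xi)}\frac{dq}q\le\epsilon.$$
The second term is at most $\epsilon$ by Lemma 1(c). This proves (8).

Finally, let $M=q_D\Delta=\beta+G(q_D)$. Bounding $e^{-G(q)}/q$ below by its value at $q_D$ gives
$$W(\Delta)\ge\frac{e^\beta}{M}\Bigl[1-\bigl(1+M+\tfrac12M^2\bigr)e^{-M}\Bigr]\ge\frac{0.57\,e^\beta}{J},$$
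where the last step uses $3\le M\le J$. Since $e/0.57<5$, the claim follows. ∎

## V. Safety and Execution Guarantees

### A. Near-Optimality among All Triggers

Define the shape factor $\chi=Dq_D^2/\sum_jq_j^2$. For a ramp and a linear link, $\chi\le3$. For samples of a fixed continuous profile and a fixed link, $\chi$ stays bounded as $\tau\to0$.

**Theorem 1.** Suppose that Assumptions 2 and 3 hold and that $\beta\ge3$.

(a) The neuron satisfies $p(N_\theta)\le p_\theta$ and $L(N_\theta)\ge1/\lambda$.

(b) For each $\bar\vartheta>0$, there are constants $C$ and $\beta_0$, depending only on $P_0$ and $\bar\vartheta$, with the following property. If $\vartheta(s_D)\le\bar\vartheta$ and $\beta\ge\beta_0$, then
$$L(N_\theta)\ge\frac{De^\beta}{C\chi\beta^2},\qquad\text{while}\qquad L(N)\le CD\sqrt\beta\,e^\beta$$
for every trigger $N$ with $p(N)\le p_\theta$.

(c) For the Gaussian sensor with any $\sigma>0$,
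$$L(N_\theta)\ge\frac{De^{z^2/2}}{5\chi z^4},\qquad\text{while}\qquad L(N)\le3Dze^{z^2/2}$$
for every trigger $N$ with $p(N)\le Q(R-z)$.

*Proof.* Under $\mathbb P^{(k)}$, Lemma 2 shows that $N_\theta>k+D$ implies $\mathcal B_{k+D}$. This event is independent of $\{N_\theta>k\}$, which gives the risk bound. Under $\mathbb P^{(\infty)}$, summing (8) up to $\min\{N_\theta,K\}$ gives
$$W(\Delta)\,\mathbb P^{(\infty)}(N_\theta\le K)\le e\epsilon\,L(N_\theta).$$
If $L(N_\theta)$ is finite, the probability tends to one as $K\to\infty$. Lemma 3 then proves (a).

For (b), note that $\Psi''$ is bounded above and away from zero on $[0,\bar\vartheta]$. Hence $\beta$, $J$, and $v^2:=\sum_jq_j^2\Psi''(q_j)$ are all comparable to $\sum_jq_j^2$, and $\epsilon$ is comparable to $\chi\beta/D$. The first bound therefore follows from (a).

Under $\mathbb Q=\prod_jP_{q_j}$, the sum $\Lambda$ has mean $\beta$ and variance $v^2$. The third absolute central moments of its terms add up to $O(v^2)$. By the Berry–Esseen inequality [18], the distribution function of $(\Lambda-\beta)/v$ is within $C_1/v$ of the standard normal one, with $C_1$ depending only on $P_0$ and $\bar\vartheta$. Put $c=(2C_1+1)/0.24$, and choose $\beta_0$ so that $v\ge c$. The normal density exceeds $0.24$ on $[0,1]$, so $\mathbb Q(\beta<\Lambda\le\beta+c)\ge1/v$. Therefore,
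$$\omega_\theta=\mathbb E_{\mathbb Q}\bigl[e^{-\Lambda};\Lambda\ge\beta\bigr]\ge e^{-\beta-c}/v.$$
Proposition 1 completes (b).

For (c), use (3), $J=z^2$, and $\epsilon=\chi z^2/D$ in part (a) and Proposition 1. The inequality $Q(z)\ge ze^{-z^2/2}/(\sqrt{2\pi}(1+z^2))$ gives $1/Q(z)\le3ze^{z^2/2}$ for $z^2\ge6$. ∎

Thus unlimited memory improves an idle time that is exponential in $\beta$ by a factor of at most $O(\chi\beta^{5/2})$. This factor does not involve the risk level or, except through $\chi$, the number of samples in the approach.

**Corollary 1.** Consider the Gaussian sensor under Assumption 3, and let $p\in(0,1/2]$ and $L>D$. Risk at most $p$ and mean idle time at least $L$ are attainable by some trigger only if
$$R\ge Q^{-1}(p)+Q^{-1}(D/L).\tag{9}$$
They are attained by one neuron if
$$R\ge Q^{-1}(p)+z\quad\text{for some }z\ge\sqrt6\text{ with }e^{z^2/2}\ge5\chi z^4L/D.\tag{10}$$
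As $L/D\to\infty$ with $\chi$ bounded, both thresholds equal $Q^{-1}(p)+\sqrt{2\ln(L/D)}+o(1)$, uniformly in $p$.

*Proof.* For (9), apply the proof of Proposition 1 to the likelihood-ratio test of power $1-p$, whose size is $Q(R-Q^{-1}(p))$. For (10), apply Theorem 1 with $\theta=z/R$. Both $Q^{-1}(D/L)^2$ and the least admissible $z^2$ equal $2\ln(L/D)+O(\ln\ln(L/D))$. ∎

### B. Safety and Execution Rate of the CBF Filter

Let $T$ be a multiple of $\tau$. Choose a guard band $\kappa=a\tau D$, and let the sensor read the shifted residual of the held input,
$$\rho_k=r(x(k\tau),u)+a(T+\tau)+\kappa.$$
Design the neuron for the ramp $s_j=a\tau j$.

**Algorithm 1.** Start from $x_0\in\mathcal S$ and $u_0\in\mathcal U$ with $r(x_0,u_0)\le-\delta$. Repeat the following steps.

1. *Idle mode.* Set $\xi=0$. At each later sample, update $\xi$ by (6). Issue a request when $\xi\ge\Delta$, or when any other causal rule, such as a performance trigger, asks for one at that sample.
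2. *Pending mode.* Hold the input for $T$ seconds. The solver receives an estimate $\hat x\in\mathcal S$ within distance $\bar e$ of the state at the request. It returns any $v\in\mathcal U$ with $r(\hat x,v)\le-\delta$.
3. *Application.* Set $u=v$.

A firing is *needless* if $\rho\le0$ at every sample of its idle interval.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, that $\beta\ge3$, and that
$$\delta<\delta_{\rm feas},\qquad \eta:=\delta-L_r\bar e-2aT-a\tau-\kappa>0.$$
The disturbance may depend on past readings. For every integer $K\ge1$, with probability at least $1-Kp_\theta$,
$$x(t)\in\mathcal S\quad\text{and}\quad r(x(t),u(t))<0\qquad\text{for all }t\in[0,K\tau].$$
Up to time $K\tau$ or the first exit from $\mathcal S$, whichever is earlier, the expected number of needless firings is at most $K\lambda$. The number of other firings is at most $1+K\tau/(T+\eta/a)$.

*Proof.* Let $t_e=\inf\{t:x(t)\notin\mathcal S\}$, and consider times up to $\min\{t_e,K\tau\}$. The solver's constraint is feasible because $\delta<\delta_{\rm feas}$. Each idle interval starts with $r\le-\delta+L_r\bar e+aT$, that is, with $\rho\le-\eta$.

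*Safety.* Suppose that none of $\mathcal B_D,\dots,\mathcal B_K$ occurs. This has probability at least $1-Kp_\theta$. If an idle interval reaches a sample $m$ with $\rho_m\ge\kappa$, the growth bound gives $\rho_{m-i}\ge\kappa-a\tau i$ within that interval. The interval therefore began before sample $m-D$, and (2) holds. By Lemma 2, the neuron fires at $m$.

Every idle sample without a request thus has $r<-a(T+\tau)$. It follows that $r<-aT$ throughout the idle mode and $r<0$ throughout the pending mode. If $t_e<K\tau$, then $h(x(t_e))=0$ and $r(x(t_e),u(t_e))<0$. The input is constant just after $t_e$, so continuity gives $\dot h>0$ almost everywhere there. This contradicts the definition of $t_e$.

*Needless firings.* Let $\mathcal A_k$ be the event that $k\tau\le t_e$, the neuron is updated at sample $k$, and $\rho\le0$ at all samples of the current idle interval through $k$. This event belongs to $\mathcal F_{k-1}$. Set $Z_k=W((\xi_k)_+)$ if $\mathcal A_k$ occurs and no request is made at $k$. Set $Z_k=0$ otherwise.

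On $\mathcal A_k$, one has $\xi_{k-1}<\Delta$ and $Z_{k-1}=W((\xi_{k-1})_+)$. Lemma 3 gives
$$\mathbb EZ_k+W(\Delta)\,\mathbb P(\text{needless firing at }k)\le\mathbb EZ_{k-1}+e\epsilon.$$
Summation yields the bound $K\lambda$.

*Other firings.* Each occurs at least $\eta/a$ seconds into its idle interval and is followed by $T$ seconds in the pending mode. ∎

For the ramp and the Gaussian sensor, $\kappa^3\le3a\tau\sigma^2R^2\le(\kappa+a\tau)^3$. Corollary 1 therefore identifies the smallest guard band available to any trigger that must meet the deadline for all signals with growth rate at most $a$. As $L/D\to\infty$, it is
$$\kappa=(3a\tau\sigma^2)^{1/3}\Bigl(Q^{-1}(p)+\sqrt{2\ln(L/D)}+o(1)\Bigr)^{2/3}+O(a\tau).$$

### C. Plants of Arbitrary Relative Degree

The next result measures risk by actual constraint violations and compares the neuron with all controllers. Consider a plant that starts at rest, with measured output
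$$\rho(t)=\int_0^tg(t-v)\bigl(d(v)-u(v)\bigr)dv,\qquad 0\le d\le\bar d,\quad 0\le u\le\bar u.\tag{11}$$
The constraint is $\rho\le\ell$, where $\ell>0$. Let $\Gamma(t)=\int_0^{t_+}g$ be the step response, and define
$$t^*=\sup\bigl\{v\ge0:\ \bar d\,\Gamma(t)-\bar u\,\Gamma(t-v-T)\le\ell\ \text{ for all }t\bigr\}.$$
This is the longest time that a request can wait after the onset of a full step disturbance. A finite supremum is attained, by continuity.

**Assumption 4.** The impulse response $g$ is positive and log-concave on $(0,\infty)$. Moreover, $D\tau<t^*<(D+1)\tau$ for some integer $D\ge1$.

Convolution preserves log-concavity [19]. Hence the condition on $g$ holds for every transfer function $c/\prod_{i=1}^n(\mathsf s-\mu_i)$ with $c>0$ and real poles, stable or not. For the same reason, $\Gamma$ is log-concave, so
$$s_j=\bar d\,\Gamma\bigl(t^*-(D+1-j)\tau\bigr)\tag{12}$$
satisfies Assumption 3.

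A *controller* consists of a trigger $N$ and an input that is zero until $N\tau+T$. After that time the input is arbitrary in $[0,\bar u]$, and it may use exact knowledge of the disturbance. The *violation risk* is the supremum of
$$\mathbb P\bigl(\rho(t)>\ell\text{ for some }t\mid N>k\bigr)$$
over $k\ge0$ and over deterministic admissible disturbances that vanish on $[0,k\tau]$.

**Theorem 3.** Suppose that Assumptions 2 and 4 hold, and design the neuron for (12). The controller that applies $u=\bar u$ from time $N_\theta\tau+T$ has violation risk at most $p_\theta$. Conversely, every controller with violation risk at most $p$ has a trigger with $p(N)\le p$. Therefore, under their stated conditions, Theorem 1 and Corollary 1 compare the neuron with all controllers for (11), with violation risk in place of risk.

*Proof.* Fix a disturbance that vanishes on $[0,k\tau]$, and let $\rho^0=g*d$. Call a sample $m$ *timely* if
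$$\rho^0(t)-\bar u\,\Gamma(t-m\tau-T)\le\ell\quad\text{for all }t.$$
Any sample before a timely one is timely. Sample $k+D$ is timely because $\rho^0(t)\le\bar d\,\Gamma(t-k\tau)$. If all samples are timely, then $\rho^0\le\ell$ and no violation occurs.

Otherwise, let $m\ge k+D$ be the last timely sample, and put $t_0=(m+1)\tau-t^*$. Since $m+1$ is not timely, some $t$ satisfies
$$\rho^0(t)>\ell+\bar u\,\Gamma\bigl(t-(m+1)\tau-T\bigr)\ge\bar d\,\Gamma(t-t_0).$$
The second inequality follows from the definition of $t^*$. Since $m$ is timely, $t>m\tau+T$.

Let $\tilde d=d-\bar d\,\mathbf 1_{[t_0,\infty)}$. This function is nonnegative before $t_0$ and nonpositive after it, and $(g*\tilde d)(t)>0$. Fix $t'\in(t_0,m\tau]$. Define $\nu(v)=g(t'-v)/g(t-v)$ for $v<t'$, and $\nu(v)=0$ otherwise. Log-concavity makes $\nu$ nonincreasing, so
$$(g*\tilde d)(t')=\int_0^t\nu(v)g(t-v)\tilde d(v)\,dv\ge\nu(t_0)\,(g*\tilde d)(t)\ge0.$$
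Hence $\rho^0(t')\ge\bar d\,\Gamma(t'-t_0)$, which gives (2) for the profile (12).

A violation requires $N_\theta>m$. By Lemma 2, it therefore requires $\mathcal B_m$. This event has probability $p_\theta$ and is independent of $\{N_\theta>k\}$.

For the converse, start a full step at time $(k+D+1)\tau-t^*-\varepsilon$. This time exceeds $k\tau$ for small $\varepsilon>0$. If $N>k+D$, the request waits longer than $t^*$. Since $g>0$, every admissible input then violates the constraint. As $\varepsilon\to0$, the law of the first $k+D$ uncontrolled readings converges in total variation to their law under $\mathbb P^{(k)}$. Thus $\mathbb P^{(k)}(N>k+D\mid N>k)\le p$. ∎

### D. Necessity of Log-Concavity and of a Nonlinear Leak

Both results in this subsection concern the Gaussian sensor. A *monotone neuron* is a recursion (6) with any threshold and any continuous nondecreasing map $F\ge0$ with $F(0)=0$.

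Let $\bar y=(\bar y_1,\dots,\bar y_D)$ be positive and strictly increasing. A monotone neuron, held fixed as $\sigma\to0$, is *efficient for $\bar y$* if
$$\liminf_{\sigma\to0}\sigma^2\ln L\ge\tfrac12\|\bar y\|^2$$
and, for every $\theta\in(0,1)$, its risk against the profile $\bar y/\theta$ satisfies
$$\limsup_{\sigma\to0}\sigma^2\ln p\le-\tfrac12(1/\theta-1)^2\|\bar y\|^2.$$
By (9), no trigger can improve one of these exponents while keeping the other.

**Theorem 4.** An efficient monotone neuron exists if and only if $\bar y$ is log-concave.

*Proof.* See Appendix B. ∎

The next proposition covers linear leaks with a floor at zero, including CuSum and the reflected exponentially weighted moving average.

**Proposition 2.** There is an absolute constant $\varrho<1$ with the following property. Let $s$ be a ramp with $D\ge3$, and let $0<z<R$. Consider (6) with any threshold and $F(\xi)=(\gamma\xi-c)_+$, where $\gamma\in[0,1]$ and $c\ge0$. If its risk is at most $Q(R-z)$, then
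$$L\le D\big/Q\bigl(\varrho z+2\sqrt{\ln D}\bigr).$$

*Proof.* See Appendix C. ∎

When $z\to\infty$ and $\ln D=o(z^2)$, every such linear leak therefore has mean idle time at most $L(N_\theta)^{\varrho^2+o(1)}$.

## VI. Numerical Example

This section evaluates the bounds; it does not report a simulation. Model the approach axis of a spacecraft as a double integrator, so that $g(t)=t$. A thruster fault produces an acceleration of at most $\bar d=0.01$ m/s² toward the target, and the braking authority is $\bar u=0.02$ m/s². Let $T=0.05$ s. Position is measured every $\tau=0.01$ s with Gaussian noise of standard deviation $0.5$ m. In SI units,
$$\ell=0.01\,(t^*+T)^2,\qquad 0.002\,(t^*-\tau)^5\le R^2\le0.002\,(t^*)^5.$$

Require a violation risk of at most $10^{-9}$ and a mean idle time of at least $10^6$ s. If $t^*\le8.8$ s, then $R<10.28$, whereas (9) requires $R>10.28$. Hence no controller meets the requirement with a clearance of $0.78$ m.

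For $t^*=9.595$ s, one has $D=959$, $\chi<5.01$, and $R>12.7$. Then (10) holds with $z=6.7$. One neuron therefore meets the requirement with a clearance of about $0.93$ m, replacing a window of 959 readings by one state.

## VII. Discussion

The slopes of $F$ increase with the membrane potential. A low potential is treated as the start of a possible approach and is forgotten quickly. A high potential is treated as a late stage and is retained. One state thus represents both the accumulated evidence and the age of the suspected approach. Unlike the neuron in [5], it integrates the signed reading and rectifies the potential instead.

The optimality results concern needless requests while the plant is at rest. They do not minimize the number of solves along arbitrary disturbed trajectories. Theorem 2 assumes a sensor for the residual itself and a bounded estimation error in the solver. Theorem 3 concerns the first request and one-sided disturbances. The factor $\beta^{5/2}$ is not claimed to be sharp. The constant in Proposition 2 is not optimized, and the gain in margin over a well-tuned linear leak may be small.

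## VIII. Conclusion

For scalar exponential-family sensors and increasing log-concave approach profiles, one integrate-and-fire neuron attains the optimal trade-off between late and needless solver calls, up to a polylogarithmic factor and a shape factor in the idle time. It gives finite-horizon probabilistic safety for CBF filters with computation delay. For plants with a positive log-concave impulse response and a one-sided matched disturbance, the comparison extends to all controllers. Vector measurements, correlated noise, and sign-changing profiles are left for future work.

## Appendix: Technical Proofs

### A. Proof of Lemma 1

The function $I$ is increasing on $[0,\infty)$ and is $O(q^2)$ at zero. Since $(\Psi(q)/q)'=I(q)/q^2$ and $\Psi'(0)=0$,
$$\Psi(q)=q\int_0^q\frac{I(v)}{v^2}\,dv.\tag{13}$$
The map $\phi$ is nondecreasing and vanishes on $[0,q_1]$. On each interval $[q_j,q_{j+1}]$, the ratio $\phi(v)/v$ is monotone, with endpoint values $\gamma_j\le\gamma_{j+1}$. Hence $\phi(v)/v$ is nondecreasing on $(0,q_D]$. Also $\phi^D\equiv0$. It follows that $V$ is continuous and nondecreasing, that $V=I+V\circ\phi$, and that $V(q_j)=\sum_{i\le j}I(q_i)$.

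(a) Since $V\ge I$, (13) gives $G\ge\Psi\ge0$. Differentiation gives
$$qG'(q)-G(q)=V(q).\tag{14}$$
Thus $G'$ is continuous and positive on $(0,q_D]$, and $G''=V'/q\ge0$ away from finitely many points. At $q=q_D$, (14) reads $w(q_D,\Delta)=\beta$.

(b) By (13), the identity $V-I=V\circ\phi$, and a change of variable,
$$H_j(q):=\frac{G(q)-G(\gamma_jq)-\Psi(q)}q=\int_0^q\frac{V(\phi(v))-V(\gamma_jv)}{v^2}\,dv.$$
Since $\phi(v)/v$ is nondecreasing and equals $\gamma_j$ at $q_j$, the integrand is nonpositive for $v\le q_j$ and nonnegative for $v\ge q_j$. Hence $H_j$ attains its minimum at $q_j$, where it equals $b_j\le0$. For $j=1$, the integrand vanishes up to $q_1$, so $b_1=0$. The inequality $b_j\le H_j(q)$ is exactly (5).

(c) For $\xi\le\Delta$,
$$q_D(\xi-F(\xi))\le q_D\bigl((1-\gamma_D)\Delta-b_D\bigr)=\beta-w(q_{D-1},\Delta)+\Psi(q_D).$$
Since $\Delta\ge G'(q_{D-1})$, (14) gives $w(q_{D-1},\Delta)\ge V(q_{D-1})=\beta-I(q_D)$. The right side is therefore at most $I(q_D)+\Psi(q_D)=\epsilon$.

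(d) By (a), $q_D\Delta=\beta+G(q_D)\ge\beta$. For $c\in[0,1]$, one has $\phi(cv)\le c\phi(v)$, and hence $\phi^i(cq_D)\le cq_{D-i}$. By (13),
$$G(q_D)=\int_0^1\frac{V(cq_D)}{c^2}\,dc\le\sum_{j=1}^D\int_0^1\frac{I(cq_j)}{c^2}\,dc=\sum_{j=1}^D\Psi(q_j)=J-\beta.\qquad∎$$

### B. Proof of Theorem 4

Suppose that $\bar y$ is log-concave, and use (4) with $q_j=\bar y_j/\sigma^2$. If $G_1$ denotes $G$ at $\sigma=1$, then $G(q)=\sigma^{-2}G_1(\sigma^2q)$. Hence $F$ and $\Delta$ depend only on $\bar y$. Theorem 1, applied to each profile $\bar y/\theta$, shows that this neuron is efficient.

Conversely, take an efficient monotone neuron. Say that a finite input sequence *fires* if it drives the neuron from zero to its threshold at some step. Two facts are needed.

*(i) Every nonnegative sequence $y$ that fires has $\|y\|\ge\|\bar y\|$.* Let $y$ have length $m$. Since $F$ is nondecreasing and $F\ge F(0)$, any block of readings that dominates $y$ causes firing from any state. Hence $L\le m/\prod_iQ(y_i/\sigma)$. Letting $\sigma\to0$ proves (i).

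*(ii) Every $y\in\mathbb R^D$ with $\langle y,\bar y\rangle\ge\|\bar y\|^2$ fires.* The non-firing sequences form an open set. If $y$ is in this set, the risk against $\bar y/\theta$ is at least the Gaussian probability of a small ball around $y$. Efficiency then gives
$$\|y-\bar y/\theta\|\ge(1/\theta-1)\|\bar y\|.$$
Squaring and letting $\theta\to0$ yields $\langle y,\bar y\rangle\le\|\bar y\|^2$. Openness makes this inequality strict, which proves (ii).

Let $\bar\xi_j$ be the states produced by $\bar y$. By (i) and (ii), $\bar\xi_j<\Delta\le\bar\xi_D$ for $j<D$. These states increase strictly. Indeed, if $\bar\xi_{j+1}\le\bar\xi_j$, then deleting $\bar y_{j+1}$ would leave a firing sequence of smaller norm.

Next, suppose that the state at step $j$ is below $\bar\xi_j$ and that the remaining inputs are those of $\bar y$. Then the threshold is not reached at any of the steps $j,\dots,D$. Otherwise, by monotonicity, a slight decrease of $\bar y_j$ would leave a firing sequence, contrary to (i).

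Fix $j<D$ and $\xi<\Delta$. Add $\xi-\bar\xi_j$ to $\bar y_j$, and subtract $(\xi-\bar\xi_j)\bar y_j/\bar y_{j+1}$ from $\bar y_{j+1}$. The inner product with $\bar y$ is unchanged, so the new sequence fires by (ii). Its state at step $j$ is $\xi$, so it has not fired by that step. By the preceding paragraph, its state at step $j+1$ is at least $\bar\xi_{j+1}$. Equivalently,
$$F(\xi)\ge F(\bar\xi_j)+\frac{\bar y_j}{\bar y_{j+1}}(\xi-\bar\xi_j).$$
For $j\le D-2$, apply this at index $j$ with $\xi=\bar\xi_{j+1}$, and at index $j+1$ with $\xi=\bar\xi_j$. This gives
$$\frac{\bar y_j}{\bar y_{j+1}}\le\frac{F(\bar\xi_{j+1})-F(\bar\xi_j)}{\bar\xi_{j+1}-\bar\xi_j}\le\frac{\bar y_{j+1}}{\bar y_{j+2}}.$$
Hence $\bar y$ is log-concave. ∎

### C. Proof of Proposition 2

Call a unit vector $v\in\mathbb R^D$ *geometric* if it is a positive geometric sequence on an interval of indices and is zero elsewhere. The first step is to show that $\langle v,s\rangle\le\varrho\|s\|$ for all such $v$, with an absolute constant $\varrho<1$.

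Scale the ramp to $s_j=j/D$, and let $y$ be its orthogonal projection onto $v$. Put $m=\lfloor D/3\rfloor\ge D/5$. The triples $(i,i+m,i+2m)$ with $m/2\le i\le m$ are disjoint, and there are at least $D/10$ of them. On each,
$$s_i\ge\tfrac1{10},\qquad s_{i+m}^2-s_is_{i+2m}\ge\tfrac1{25}.$$
If $|y-s|\le1/200$ on a triple, then $y$ is positive there, so $y_{i+m}^2=y_iy_{i+2m}$. Each of these products differs from the corresponding product for $s$ by less than $1/50$, which is a contradiction. Therefore $\|y-s\|^2\ge D/(4\cdot10^5)\ge\|s\|^2/(4\cdot10^5)$. One may take $\varrho^2=1-1/(4\cdot10^5)$.

Now return to the original scale. Unrolling the recursion gives
$$\xi_k=\max_{1\le l\le k}\Bigl[\sum_{i=0}^{l-1}\gamma^iY_{k-i}-c\sum_{i=0}^{l-2}\gamma^i\Bigr].$$
Firing within $D$ samples is thus a union of at most $D^2$ events $\{\langle v,Y\rangle\ge\sigma z_v\}$ with geometric $v$. Let $z_0=\min_vz_v$. A time shift of any of these events also forces firing. Considering disjoint blocks of length $D$ gives $L\le D/Q(z_0)$.

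Suppose that $z_0>\varrho z+2\sqrt{\ln D}$. Choose $z'\in(z,R)$ with $z_0\ge\varrho z'+2\sqrt{\ln D}$. If the readings have mean $(z'/R)s$, the probability of firing within $D$ samples is at most $D^2Q(2\sqrt{\ln D})\le1/2$. By the Neyman–Pearson lemma, the probability of not firing under the mean $s$ is then at least $Q(R-z')>Q(R-z)$. This contradicts the risk bound. Hence $z_0\le\varrho z+2\sqrt{\ln D}$. ∎
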